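# Exponential Lower Bounds for Path Generation in Bicriteria Traffic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm BTA of Aguirre, Kleywegt, and Monteiro computes a bicriteria traffic equilibrium in rounds. Each round solves a convex problem over all paths found so far and then adds the parametric shortest paths. We determine how many rounds it can need. Our examples are acyclic networks with one origin-destination pair, and they do not depend on how ties are broken.

With affine travel times and no tolls, the algorithm can need $2^{\Omega(m)}$ rounds on $m$ arcs. With unit demand and 1-Lipschitz travel times, its error after $k$ rounds is $O(m/k)$, and it can be $k^{-1-o(1)}$ on a network with only $O(\log^2k)$ arcs. Finally, suppose that every travel time is affine with slope one. With identical users, the number of rounds is then polynomial in the input length. With uniformly distributed weights, it can be $2^{\Omega(m)}$ on inputs of length polynomial in $m$. These bounds concern the algorithm, not the complexity of the equilibrium problem.

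## 1. Path Generation for the Bicriteria Traffic Assignment Problem

In the bicriteria traffic assignment problem, infinitesimal users choose paths through a congested network. Each user minimizes travel time plus a personal multiple of the toll. There are usually too many paths to list, so path-based methods keep a pool of paths, compute an equilibrium within the pool, and add any paths that some user would prefer.

Aguirre, Kleywegt, and Monteiro (2026) gave such a method, Algorithm BTA, for any weight distribution with bounded support. Their Theorem 2 bounds the number of steps in terms of the size of the final pool. We ask whether it can be replaced by a good bound in terms of the input.

We first fix notation. The network $(\mathcal N,\mathcal A)$ has $m$ arcs, which may be parallel, and one origin-destination (OD) pair with demand $D$. Arc $a$ has a toll $s_a\ge0$ and a continuous nondecreasing travel time $t_a(x_a)\ge0$, where $x_a$ is its flow. Path $r$ has total toll $S_r$ and total time $T_r(x)$, and it costs a user with weight $w$ the amount $T_r(x)+wS_r$. The weights have distribution $G$, and $[\underline w,\overline w]\subset\mathbb R_+$ is the smallest interval containing its support.

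An *assignment* is a measure $\mu$ on pairs $(w,r)$ whose first marginal is $DG$. Its objective value is

$$
\Upsilon(\mu)=\sum_{a\in\mathcal A}\int_0^{x_a}t_a(y)\,dy+\int wS_r\,d\mu(w,r).
$$

For given path flows, the last term is least when lower weights take higher tolls, and $\Upsilon$ is then the objective of Aguirre et al. (2026). An assignment minimizes $\Upsilon$ among those supported on a pool if and only if almost every user takes a cheapest path of the pool.

Algorithm BTA starts with the parametric shortest paths for the times $t_a(0)$. In *round* $k=1,2,\ldots$ it does the following.

1. It minimizes $\Upsilon$ over the current pool, obtaining arc flows $x^k$.
2. It adds the parametric shortest paths for the times $t_a(x_a^k)$, and stops if none is new.

No path is ever discarded. We use only two properties of the shortest path routine: it returns a cheapest path for every $w\in[\underline w,\overline w]$, and every path it returns is cheapest for some such $w$. Let $\Delta_k$ be the objective value in round $k$ minus the optimal value over all paths.

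Section 4 contains three results. Theorem 1 shows that the trivial bound of $2^m$ rounds is best possible up to the constant in the exponent, even for affine travel times. Theorem 2 shows that, for Lipschitz travel times, the exponent in the Frank–Wolfe rate $1/k$ cannot be improved even when the network has size polylogarithmic in $k$. Theorem 3 treats affine travel times with equal slopes, where identical users need only polynomially many rounds. It shows that the second criterion alone makes the number exponential.

## 2. Related Literature

Klee and Minty (1972) and Zadeh (1973) gave exponential examples for the simplex method and for minimum cost flow algorithms. We borrow their recursive pattern, in which a move at one level forces the work at all lower levels to be repeated. Their examples have few variables, which are revisited many times. That cannot delay Algorithm BTA, because it reoptimizes over every path it has seen.

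Leventhal, Nemhauser, and Trotter (1973) applied column generation to traffic assignment. Von Hohenbalken (1977) and Larsson and Patriksson (1992) developed simplicial decomposition and its disaggregated form. With one OD pair and no tolls, Algorithm BTA is this classical method with all columns retained, also called the fully corrective Frank–Wolfe method. Theorems 1 and 2 therefore apply to that method as well.

Itai (1978) enforced linear relations between flows by letting commodities share saturated arcs. The proof of Theorem 3 uses a related device.

Gusfield (1980) and Carstensen (1983) showed that a parametric shortest path problem has $m^{\Theta(\log m)}$ pieces in the worst case. Gajjar and Radhakrishnan (2019) extended the lower bound to planar networks. These results concern the number of paths added in one round. Their networks have no congestion, so Algorithm BTA solves them in the first round.

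Nesterov (2004, Section 3.3) presents an exponential example for Kelley's cutting plane method, which is dual to column generation. That example is not a network problem, and it relies on the choice among minimizers of the model.

Canon and Cullum (1968) showed that the $1/k$ rate of Frank and Wolfe (1956) is essentially tight for the method with line search. Their argument does not cover reoptimization over the pool. The lower bounds of Jaggi (2013) and Lan (2013) do cover it, but only while $k$ is below the dimension. In Theorem 2, $k$ is superpolynomial in the dimension.

Lacoste-Julien and Jaggi (2015) and Garber and Hazan (2016) proved linear convergence of Frank–Wolfe variants for strongly convex objectives over polytopes. Proposition 1 is a result of this known type, included for comparison.

De Loera, Haddock, and Rademacher (2020) gave an exponential example for Wolfe's minimum norm point method. Their polytope has linearly many vertices, which are repeatedly dropped and restored. We know of no earlier superpolynomial lower bound on the number of rounds of path generation for traffic assignment when all paths are kept.

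## 3. A Recursive Family of Networks

The network has $n$ levels, each with $R$ lanes and one uncongested final arc. The algorithm reaches the lower levels through the cheapest lane, solves them, and then congests that lane. All paths that it found through the lane become useless, and it must solve the lower levels again through the next lane.

### 3.1. Notation

For integers $n,R\ge1$, let

$$
\kappa=40(R+1),\qquad E_j=3\kappa j,\qquad Z=4n\kappa,\qquad U=20Z.
$$

Level $j$ has a flow scale $F_j$ and two delay functions $P_j,Q_j$. We use one of two families, where $F=F_{j-1}$.

| Family | $F_j$ | $P_j(x)$ | $Q_j(x)$ |
|---|---|---|---|
| affine | $(17RU)^j$ | $x/(4F)$ | $Ux/(32F)$ |
| piecewise linear | $(11R)^j$ | $2(x/F-1)^++2U(x/F-4)^+$ | $2U(x/F-2)^+$ |

All these functions are convex, nondecreasing, and zero at zero. Substitution shows that both families satisfy the following.

- **(P1)** If $x\le F_{j-1}$, then $P_j(x)\le1/4$.
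- **(P2)** If $Q_j(f)\le2U$, then $P_j(f+F_{j-1})\le17$. If $Q_j(f)\ge U/4$, then $P_j(f)\ge2$.
- **(P3)** If $P_j(x)\le2U$, then $2Rx+F_{j-1}\le F_j$.

### 3.2. Construction

The network has nodes $v_n,\ldots,v_1$ and destination $d$. The origin is $v_n$ and the demand is $D=2F_n$. All tolls are zero. A *bypass* arc from $v_n$ to $d$ has time $Ux/D$.

For $j=1,\ldots,n$ and $c=1,\ldots,R$, *lane* $(j,c)$ has its own nodes $p_1,p_2,p_3$ and the following arcs.

| Arc | From | To | Travel time |
|---|---|---|---|
| $b$ | $v_j$ | $p_1$ | $40c+P_j(x)$ |
| $h$ | $p_1$ | $p_2$ | $0$ |
| $z$ | $v_j$ | $p_2$ | $40c+1$ |
| $b'$ | $p_2$ | $p_3$ | $P_j(x)$ |
| $h'$ | $p_3$ | $v_{j-1}$ | $0$ |
| $e_1$ | $p_1$ | $d$ | $E_j+Q_j(x)$ |
| $e_2$ | $p_3$ | $d$ | $E_j+1$ |
| $e_3$ | $p_1$ | $d$ | $E_j+1$ |

Level $j$ also has a *final arc* $\theta_{j,R+1}$ from $v_j$ to $v_{j-1}$ with constant time $\kappa$. At level 1 the arcs into $v_0$ are omitted. Thus $m\le n(8R+1)+1$.

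We call $b$ and $b'$ the *gates* of the lane, and the terms $P_j(x)$ and $Q_j(x)$ *delays*. Every path that enters a lane uses one of its gates. In lane $(j,c)$, define the routes

$$
r^1_{j,c}=(b,e_1),\quad r^2_{j,c}=(z,b',e_2),\quad r^3_{j,c}=(b,e_3),\quad \theta_{j,c}=(b,h,b',h').
$$

Next we define an ordered list $\mathcal L_j$ of paths from $v_j$ to $d$. The list $\mathcal L_0$ is empty. The list $\mathcal L_j$ consists of the blocks

$$
\theta_{j,c}\mathcal L_{j-1},\ r^1_{j,c},\ r^2_{j,c},\ r^3_{j,c}\qquad(c=1,\ldots,R),
$$

followed by the block $\theta_{j,R+1}\mathcal L_{j-1}$. Here $\theta\mathcal L$ is obtained by putting $\theta$ in front of each path of $\mathcal L$. Since $|\mathcal L_j|=(R+1)|\mathcal L_{j-1}|+3R$, the list $\mathcal L_n$ has

$$
N=3\big((R+1)^n-1\big)
$$

paths. Let $\mathcal P_k$ be the pool consisting of the bypass and the first $k$ paths of $\mathcal L_n$.

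**Example 1.** Let $n=2$ and $R=1$, so that $N=9$. The first three paths reach level 1 through $\theta_{2,1}$. Path $r^1_{2,1}$ then puts a small delay on gate $b$, which makes the next path avoid $b$ by taking $z$. That path, $r^2_{2,1}$, fills gate $b'$, and then $r^3_{2,1}$ fills gate $b$. Each gate now takes nearly as long as the whole bypass, so the first three paths lose all their flow. Level 1 is empty again, and three more rounds are spent refilling it through the final arc. ∎

## 4. The Number of Rounds

Proofs are given in the Electronic Companion.

### 4.1. Preliminary Results

First we show that the list $\mathcal L_j$ certifies a lower bound on all travel times from $v_j$.

**Lemma 1.** *Fix any arc flows, a level $j$, and a number $\nu\ge E_j+2\kappa$. If every path in $\mathcal L_j$ has time at least $\nu$, then so does every path from $v_j$ to $d$.*

Given a flow on the paths of $\mathcal P_k$, let $T$ be the least time of a path in $\mathcal P_k$. Call the flow *nearly balanced* if its total lies in $[0.99D,1.01D]$ and every used path has time at most $T+1$.

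**Lemma 2.** *Consider a nearly balanced flow on $\mathcal P_k$, where $0\le k\le N$.*

1. *At most $F_n$ units avoid the bypass, and $T\ge9Z$.*
2. *If $k<N$, then path $k+1$ of $\mathcal L_n$ has time at most $Z$, and every other path from $v_n$ to $d$ is slower by at least $1/2$.*

**Lemma 3.** *On the network of Section 3, for any $G$, the pool of Algorithm BTA in round $k\le N+1$ is $\mathcal P_{k-1}$. Moreover, $\Delta_k>0$ for $k\le N$, and $\Delta_{N+1}=0$. If $R\ge2$, then*

$$
\Delta_1\le20ZF_n,\qquad \Delta_k\ge4ZF_{n-1}\quad\text{for all }k\le3(R-1)(R+1)^{n-1}.
$$

### 4.2. Exponentially Many Rounds

**Theorem 1.** *For every $n\ge2$ there is an acyclic network with one OD pair, at most $17n+1$ arcs, zero tolls, and affine travel times, with numbers of $O(n\log n)$ bits, such that the following holds for every $G$. Algorithm BTA first obtains an optimal solution in round $3^{n+1}-2$, and $\Delta_k/\Delta_1=\Omega(1/n)$ for all $k\le3^n$.*

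*With convex piecewise linear travel times instead, the number of rounds is the same, and $\Delta_k/\Delta_1\ge1/110$ for all $k\le3^n$.*

Since there are no tolls, some equilibrium uses at most $m$ paths. Thus a sparse equilibrium does not imply a small pool.

**Remark 1.** By Lemma 2, the same $N$ paths are generated if each restricted problem is solved only until its flow is nearly balanced. In Theorem 1 this is a relative tolerance of order $1/n$ on the times of used paths. With exact solves, the same paths are also generated under any tolls satisfying $\overline wS_r\le1/4$ for all $r$. In particular, the path tolls may all be distinct.

### 4.3. The Rate of Convergence

**Theorem 2.** *Consider instances with one OD pair, demand 1, and 1-Lipschitz travel times.*

1. *For all tolls and all $G$, Algorithm BTA satisfies $\Delta_k\le2m/(k+2)$.*
2. *For every sufficiently large $k$, there is such an instance, acyclic and with zero tolls and convex piecewise linear travel times, for which*

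$$
m=O\!\left(\Big(\frac{\log k}{\log\log k}\Big)^2\right)
\qquad\text{and}\qquad
\Delta_k\ge k^{-1-O(1/\log\log k)}.
$$

Part 1 is the standard Frank–Wolfe bound, which needs only one line search per round. Part 2 shows that exact reoptimization over all previous paths improves this guarantee by at most a factor $k^{o(1)}$.

### 4.4. From Identical Users to Heterogeneous Users

The slopes in Theorem 1 differ by exponential factors, and some are zero. With identical users, a large disparity of slopes is unavoidable.

**Proposition 1.** *Suppose that there is one OD pair, that $G$ is a point mass, and that all travel times are affine with slopes in $[1,\Gamma]$. Then*

$$
\Delta_{k+1}\le\Big(1-\frac1{2\Gamma m^3}\Big)\Delta_k.
$$

*For rational data, Algorithm BTA obtains an optimal solution in a number of rounds polynomial in $\Gamma$ and the input length.*

For heterogeneous users this fails even when $\Gamma=1$.

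**Theorem 3.** *Let $G$ be uniform on a fixed interval with rational endpoints $0\le\underline w<\overline w$. For every $n\ge2$ there is an acyclic network with one OD pair, $O(n)$ arcs, nonnegative tolls, and travel times*

$$
t_a(x)=t_a(0)+x,\qquad t_a(0)\ge0\qquad\text{for all }a\in\mathcal A,
$$

*with rational data of total length polynomial in $n$, on which Algorithm BTA has $\Delta_k>0$ for all $k\le3^{n+1}-3$.*

This includes the uniform distribution on $[6,30]$ used in the experiments of Aguirre et al. (2026). The next example shows how heterogeneous users can make an arc of slope one behave like an arc of much smaller slope.

**Example 2.** Two parallel arcs have time $x$, and the first has toll $\sigma>0$. Users of total mass $D$ have weights uniform on $[0,D]$. Force an additional flow $y\le D$ onto the first arc. The indifferent user then has weight $(D-y)/(2+\sigma)$, and

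$$
x_1-x_2=\frac{\sigma}{2+\sigma}(y-D).
$$

The users make room for the additional flow, so the time difference has slope $\sigma/(2+\sigma)$ in $y$. ∎

The proof of Theorem 3 attaches such users to every arc of the network of Theorem 1. Their own paths all enter the pool at initialization. The remaining users then experience the travel times of Theorem 1, up to scale and a small error.

## 5. Conclusion

With one OD pair, the worst-case number of rounds of Algorithm BTA is $2^{\Theta(m)}$. For Lipschitz travel times, its worst-case convergence exponent equals that of the Frank–Wolfe method, even on very small networks. Equal slopes guarantee polynomially many rounds for identical users but not for uniformly distributed weights.

The examples use numbers of exponentially different magnitudes, so they do not conflict with the good performance reported on benchmark networks. We have not determined the exact convergence exponent in the setting of Theorem 3. Nor do we treat early stopping rules looser than the one in Remark 1.

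# Electronic Companion

## EC.1. Proofs for Results in Section 4.1

**Proof of Lemma 1.** We use induction on $j$, and write $t(a)$ for the current time of arc $a$. In any lane $(j,c)$, the hypothesis for $r^3_{j,c}$ and $r^2_{j,c}$ gives

$$
t(b)\ge\nu-E_j-1\ge\kappa\ge t(z),\qquad t(z)+t(b')\ge\nu-E_j-1\ge\kappa.
$$

The only unlisted path that exits in this lane is $(b,h,b',e_2)$. By the first inequality it is no quicker than $r^2_{j,c}$. This proves the case $j=1$.

For $j>1$, the two inequalities show that every route from $v_j$ to $v_{j-1}$ takes time at least $\kappa$. By the hypothesis for the last block, every path in $\mathcal L_{j-1}$ has time at least $\nu-\kappa\ge E_{j-1}+2\kappa$. By induction, every path from $v_{j-1}$ to $d$ has time at least $\nu-\kappa$. ∎

**Proof of Lemma 2.** *Part 1.* The bypass has time at most $1.01U$, so every used path has time at most $2U$. Hence every delay is at most $2U$. Flow that enters level $j$ either reaches $v_{j-1}$ or exits after crossing one of the $2R$ gates of that level. By (P3) and induction, at most $F_j$ units enter level $j$. The bypass therefore carries at least $0.49D$, and $T\ge0.49U-1\ge9Z$.

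*Part 2.* Write path $k+1$ as

$$
r^*=\theta_{n,c_n}\cdots\theta_{i+1,c_{i+1}}\,r^\phi_{i,c_i},
$$

where $c_i\le R$ and $\phi\in\{1,2,3\}$. For $j\ge i$, let $\pi_j$ be the part of $r^*$ from $v_n$ to $v_j$. Call lane $(j,c)$ *closed* if $j\ge i$ and $c<c_j$.

We prove the following for $j=n,\ldots,i$ by downward induction.

- **(a)** Every used path that visits $v_j$ begins with $\pi_j$, and $\pi_j$ has time at most $(n-j)\kappa$.
- **(b)** Both gates of every closed lane at level $j$ have delay at least $T-Z\ge8Z$.

Statement (a) is trivial for $j=n$. Assume it for $j$. Apart from its delays at level $j$, any path $\pi_jr^l_{j,c}$ has time at most

$$
(n-j)\kappa+\kappa+E_j\le Z. \tag{EC.1}
$$

For $c<c_j$, both $\pi_jr^2_{j,c}$ and $\pi_jr^3_{j,c}$ are in the pool, so they have time at least $T$. This gives (b).

Now let $j>i$. A path containing $\theta_{j,c}$ with $c<c_j$ has time at least $2(T-Z)>T+1$, so it is unused. No pool path beginning with $\pi_j$ belongs to a block of $\mathcal L_j$ after block $c_j$. Thus every used path that visits $v_{j-1}$ begins with $\pi_{j-1}$.

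If $c_j\le R$, none of the three paths $\pi_jr^l_{j,c_j}$ is in the pool. All flow in lane $(j,c_j)$ therefore continues to $v_{j-1}$, and is at most $F_{j-1}$. By (P1),

$$
\theta_{j,c_j}\text{ has time at most }40c_j+\tfrac12. \tag{EC.2}
$$

This is less than $\kappa$. If $c_j=R+1$, the time is exactly $\kappa$. This proves (a) for $j-1$.

**Comparison at level $i$.** Put $c=c_i$. Let $\gamma,\gamma',\chi$ be the delays on $b,b',e_1$ in lane $(i,c)$, and let $f$ be the flow on $e_1$. By (a), and since $\pi_ir^3_{i,c}$ is not in the pool, the flow on $b$ lies in $[f,f+F_{i-1}]$. Hence $\gamma\le17$ by (P2).

After subtracting $40c+E_i$, the times of the paths from $v_i$ that exit in lane $c$ or a later lane are as follows.

| $r^1_{i,c}$ | $r^2_{i,c}$ | $r^3_{i,c}$ | $(b,h,b',e_2)$ | later lane |
|---|---|---|---|---|
| $\gamma+\chi$ | $2+\gamma'$ | $1+\gamma$ | $1+\gamma+\gamma'$ | at least $40$ |

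If $i>1$, we must also bound the paths through $v_{i-1}$. Let $\tau$ be the time of $\pi_i$, and put

$$
\nu=T-(\tau+40c+\gamma+\gamma').
$$

All of $\pi_i\theta_{i,c}\mathcal L_{i-1}$ is in the pool, so every path in $\mathcal L_{i-1}$ has time at least $\nu$. In each case below, $\nu\ge E_{i-1}+2\kappa$. Lemma 1 then shows that every path from $v_{i-1}$ to $d$ has time at least $\nu$.

**Case 1: $\phi=1$.** All flow in the lane continues to the next level. Hence $\chi=0$, $\gamma\le1/4$, $\gamma'\le1/4$, and $\nu\ge8Z$. The first entry of the table is at most $1/4$, and all others are at least $1$.

**Case 2: $\phi=2$.** Again $\gamma'\le1/4$ and $\nu\ge8Z$. Since $\pi_ir^1_{i,c}$ is in the pool, (EC.1) gives $\chi\ge8Z-17\ge U/4$. Hence $\gamma\ge2$ by (P2). The second entry is at most $9/4$, and all others are at least $3$.

**Case 3: $\phi=3$.** As before, $\chi\ge U/4$. Since $\pi_ir^2_{i,c}$ is in the pool, $\gamma'\ge8Z$. By (P1), gate $b'$ carries more than $F_{i-1}$, so $\pi_ir^2_{i,c}$ is used. Therefore

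$$
\tau+40c+E_i+2+\gamma'\le T+1,
$$

which gives $\nu\ge E_i+1-\gamma\ge E_i-16$. The third entry is at most $18$. On the same scale, a path that reaches $v_{i-1}$ through a later lane or the final arc has value at least $40-16=24$. A path through $b'$ or $e_1$ has time at least $5Z$.

In all three cases, the part of $r^*$ after $v_i$ has time at most $\kappa+E_i$, so $r^*$ has time at most $Z$. Together with (b), the cases show that every other path from $v_i$ to $d$ that enters level $i$ is slower than that part by at least $1/2$.

**Comparison at higher levels.** The bypass and all paths entering a closed lane have time at least $8Z$. Consider any other path. At each level $j>i$ that it crosses completely, it either follows $\theta_{j,c_j}$ or spends at least $40c_j+1$. By (EC.2), any such deviation loses at least $1/2$.

If the path reaches $v_i$, the comparison at level $i$ applies. If it exits at level $j>i$, it spends at least $E_j$ after $v_j$, whereas $r^*$ spends at most $(j-i+1)\kappa+E_i\le E_j-\kappa$. ∎

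**Proof of Lemma 3.** At zero flow, the bypass is the unique shortest path. An optimal flow for a pool is nearly balanced. By Lemma 2, round $k\le N$ therefore adds exactly path $k$ of $\mathcal L_n$. That path is strictly quicker than the used paths, so $\Delta_k>0$.

In round $N+1$, Lemma 1 with $j=n$ and $\nu=T$ shows that no path is quicker than $T$. Hence $\Delta_{N+1}=0$.

The first objective value is $UD/2=20ZF_n$, which bounds $\Delta_1$. The first $R-1$ blocks of $\mathcal L_n$ contain $3(R-1)(R+1)^{n-1}$ paths, so lane $(n,R)$ is empty in the stated rounds. Move $F_{n-1}$ units from the bypass to $r^3_{n,R}$. Throughout the move, that path has time at most $Z$, by (P1). The bypass keeps at least $D/2-F_{n-1}\ge D/4$ units, so its time is at least $5Z$. The objective decreases by at least $4ZF_{n-1}$. ∎

## EC.2. Proofs for Results in Sections 4.2 and 4.3

**Proof of Theorem 1.** Apply Lemma 3 with $R=2$. Then $N+1=3^{n+1}-2$ and $U=9600n$. For $k\le3^n$,

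$$
\Delta_k/\Delta_1\ge F_{n-1}/(5F_n).
$$

This equals $1/(170U)$ for the affine family and $1/110$ for the piecewise linear family. ∎

**Proof of Theorem 2.** *Part 1.* All arc flows lie in $[0,1]$. Hence $\Upsilon$ exceeds any of its linearizations, including the one at zero flow, by at most $m/2$. The initial pool supports a minimizer of the linearization at zero flow, so $\Delta_1\le m/2$.

Let $\mu$ be the assignment of round $k$, and let $\mu'$ send every user along a cheapest path returned in that round. For $\eta\in[0,1]$, the assignment $(1-\eta)\mu+\eta\mu'$ is feasible in round $k+1$. Convexity and the Lipschitz bound give

$$
\Delta_{k+1}\le(1-\eta)\Delta_k+m\eta^2/2.
$$

Taking $\eta=2/(k+2)$ proves the claim by induction.

*Part 2.* Let $n\ge2$ be least with $n^n\ge k$, so that $n=O(\log k/\log\log k)$. Use the piecewise linear family with $R=n$. Then $m=O(n^2)$ and $k\le3(n-1)(n+1)^{n-1}$.

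All times are Lipschitz with constant $L=60Z$. Replace $t_a(x)$ by $t_a(Dx)/(LD)$ and the demand by 1. This leaves the generated paths unchanged and divides the objective by $LD^2$. By Lemma 3, the scaled instance has

$$
\Delta_k\ge\frac{4ZF_{n-1}}{240ZF_n^2}=\frac1{60(11n)^{n+1}}.
$$

Minimality of $n$ gives $n^n\le en(n-1)^{n-1}<enk$. Thus the denominator is $k\,2^{O(n)}=k^{1+O(1/\log\log k)}$. ∎

## EC.3. Proofs for Results in Section 4.4

**Proof of Proposition 1.** Absorb the weighted tolls into the travel times. Let $x=x^k$, let $x^*$ be optimal, and put $\delta=\|x-x^*\|_\infty$. All used paths have the same time. Let $g$ be the amount by which it exceeds the shortest path time.

By Carathéodory's theorem, $x$ decomposes into at most $m$ of the used paths. From each of them, remove $\delta$ units, or all its flow if that is smaller. The remaining flow $x'$ satisfies $x'\le x^*$, because each arc is either emptied or loses at least $\delta$. Both $x-x'$ and $x^*-x'$ are nonnegative flows of the same value, which is at most $m\delta$. Hence $t(x)^\top(x-x^*)\le m\delta g$. By strong convexity,

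$$
\Delta_k\le m\delta g-\delta^2/2\le m^2g^2/2.
$$

Convexity also gives $\Delta_k\le Dg$.

Moving $u\le D$ units proportionally from the used paths to a shortest path gains at least $ug-\Gamma mu^2/2$. Take $u=\min\{D,g/(\Gamma m)\}$. The gain is at least

$$
\min\{Dg/2,\ g^2/(2\Gamma m)\}\ge\Delta_k/(2\Gamma m^3).
$$

Finally, each restricted optimal value, and the full optimal value, is the value of a rational convex quadratic program on at most $m$ paths. These values have polynomial bit length. Thus $\Delta_1\le2^p$, and every nonzero $\Delta_k$ is at least $2^{-p}$, for some $p$ polynomial in the input length. The last assertion follows. ∎

**Proof of Theorem 3.** Let $H$ be the affine network of Theorem 1. Write its demand as $D_0$ and its times as $\tau_a(y)=\alpha_a+\beta_ay$.

Until Step 8, we allow negative constants and tolls. We also take the weights to be uniform on $[0,D]$ with total demand $D$, so that the mass of a weight interval equals its length. The value of $D$ is fixed in Step 3.

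**Step 1: The inner network.** Put $v_j$ in layer $4(n-j)$, and put the nodes $p_1,p_2,p_3$ of its lanes in the next three layers. Subdivide the arcs $z$ and the final arcs, using arcs of time zero, so that they join consecutive layers.

Let $\ell=4n$. Add a path $d_1,\ldots,d_\ell=d$ of arcs with time zero, with $d_l$ in layer $l$. Redirect each original arc from layer $l$ into $d$ so that it ends at $d_{l+1}$. The OD paths and their times are unchanged, and we keep the name $H$. Every OD path now has $\ell$ arcs, and every outdegree is at most 6.

Replace each arc $a$ of $H$ by three consecutive arcs $a^0,a^1,a^2$. The resulting network $H'$ has layers $0,\ldots,3\ell$ and no parallel arcs. Add a directed path $[0],[1],\ldots,[3\ell]$, called the *spine*. From each node in layer $l$ of $H'$, add a *ramp* to $[l]$. Together these form the *inner network*, which has $O(n)$ arcs.

We define three kinds of groups, each with a start node and an end node.

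- The *main group* goes from the origin to the destination of $H'$. Its routes correspond to the paths of $H$.
- For each node $i\ne d$ of $H'$, in layer $l$, *filler group* $i$ goes from $i$ to $[l+1]$. Its *direct route* uses the ramp of $i$ and one spine arc. Its only other routes use one arc $e=(i,j)$ of $H'$ and the ramp of $j$.
- For each inner arc, a *background group* goes from its tail to its head. The arc is the only route of this group.

Within each group, all routes have the same number of arcs.

**Step 2: Costs.** Put

$$
g_a=\frac{\beta_a}2+\frac1{200\ell D_0},\qquad C=36D_0\max_ag_a.
$$

Filler group $i$ receives a weight interval $[\omega_i-12D_0,\omega_i+12D_0]$. If $i$ and $i'$ are the tails of $a^1$ and $a^2$, we require

$$
\omega_{i'}-\omega_i=(C+\alpha_a)/g_a. \tag{EC.3}
$$

This is at least $36D_0$, so the two intervals are well separated.

An inner arc $e$ costs a user with weight $w$ the amount $x_e+\sigma\lambda_e(w)$, where $\sigma\in(0,1]$ is chosen later. The *surcharge* $\lambda_e$ is zero on the ramps and the spine. With $i,i'$ as in (EC.3), let

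$$
\lambda_{a^1}(w)=g_a(w-\omega_i),\qquad \lambda_{a^2}(w)=-g_a(w-\omega_{i'}).
$$

If $a^0$ is the $l$-th arc leaving a node $i$, let

$$
\lambda_{a^0}(w)=l\varepsilon\big(w-\omega_i+(l-1)D_0\big).
$$

In this last family, line $l$ meets line $l-1$ at $\omega_i-2(l-1)D_0$, where line 0 is the zero function.

Consequently, every route of every filler group has strictly least surcharge on an open subinterval, of length at least $2D_0$, of the group's interval. Let $f_e^0$ be this length for the route through $e$. It does not depend on $\varepsilon>0$ or on the positions $\omega_i$.

**Step 3: Demands.** Suppose that the main group sends a flow $y$ of value $D_0$. Let each filler group, of mass $24D_0$, send $f_e^0-y_e$ through each of its arcs $e$ in $H'$ and the rest along its direct route. We call this *compensation*.

The combined main and filler flow on each inner arc is then independent of $y$:

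- On an arc $e$ of $H'$, it equals $f_e^0$.
- On the ramp of $i$, it is a constant plus the net outflow of $y$ at $i$.
- On a spine arc, it is a constant plus the flow of $y$ leaving one layer, which is $D_0$.

Choose $W$ to exceed all these flows by at least 1. Give each background group the mass that raises the flow on its arc to $W$, and give the main group mass $D_0$.

Assign to each group an interval whose length is its mass. Lay out the intervals from 0 to the right, placing each pair in (EC.3) as one block, with gaps of length at least 1 between intervals. Let $D$ be the right endpoint.

Set $\varepsilon=1/(2000\ell D)$. Then

$$
|\lambda_{a^0}(w)|\le36\varepsilon D\le1/(50\ell)\qquad(0\le w\le D). \tag{EC.4}
$$

**Step 4: One OD pair.** Give each gap a *buffer group*, whose start and end are the same new isolated node. There are now $J=O(n)$ groups. Their intervals $I_1,\ldots,I_J$ partition $[0,D]$ at points $u_1<\cdots<u_{J-1}$. Put

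$$
\Lambda_c(w)=\sum_{l<c}(u_l-w).
$$

Then $\Lambda_c$ is least among these functions on $I_c$, and

$$
\Lambda_c(w)-\min_{c'}\Lambda_{c'}(w)\ge\operatorname{dist}(w,I_c).
$$

Add a new origin and a new destination. For each group $c$, add an entry arc from the origin to its start node and an exit arc from its end node to the destination. Both cost $x+M\Lambda_c(w)$. A path *belongs to group $c$* if it uses both of these arcs. The resulting network is acyclic and has $m=O(n)$ arcs.

Let $S=\sum_e\max_{0\le w\le D}|\lambda_e(w)|$. Apart from the terms containing $M$, every path cost has absolute value at most $Y=mD+S$. For a small $\delta>0$, set $M=4Y/\delta$.

A path with entry $c$ and exit $c'$ costs strictly more than every path of a group whose interval contains $w$, unless

$$
\operatorname{dist}(w,I_c)+\operatorname{dist}(w,I_{c'})<\delta.
$$

If $c\ne c'$, neither is a buffer group, so the left side is at least 1. Hence only paths that belong to a group are ever generated.

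Suppose that the pool contains a path of every group. In an optimal assignment for that pool, the users of group $c$ are then those with weights in $I_c$, apart from weights within $\delta$ of its endpoints. In particular, each group's mass is within $2\delta$ of its intended value.

**Step 5: The initial pool.** At zero flow, each filler, background, and buffer path is uniquely cheapest on some interval of weights. All these paths therefore enter the initial pool.

By (EC.3) and (EC.4), the three surcharges replacing an arc $a$ sum to $C+\alpha_a$, up to an error of $1/(50\ell)$. Every main route has $\ell$ such triples. For every weight, the bypass is therefore the unique cheapest main route, and it is the only main route in the initial pool.

We now argue by induction. Suppose that the pool consists of all filler, background, and buffer paths, together with the main routes $\mathcal P_k$, where $k<N$. Consider an optimal assignment for this pool. Let $x$ be its total flow and $y$ its main flow.

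**Step 6: Total flows are almost constant.** Keep the group of every user and the route of every main user, and reroute the fillers by compensation. For small $\delta$ this is feasible, and it gives each inner arc a flow within $2\delta J$ of $W$.

This change does not affect the entry and exit arcs. It also preserves the sum of the inner arc flows, because routes within a group have equal length. The total contribution of the surcharges to the objective has absolute value at most $\sigma SD$. Optimality therefore gives

$$
\sum_{e\text{ inner}}(x_e-W)^2\le m(2\delta J)^2+4\sigma SD=:\zeta^2.
$$

Subtracting the main and background flows, the filler flow $f_e$ on an arc $e$ of $H'$ satisfies

$$
|f_e-(f_e^0-y_e)|\le\zeta+2\delta. \tag{EC.5}
$$

For small $\zeta$ and $\delta$, every filler route is thus used, including the direct routes.

**Step 7: Costs seen by the main group.** For an arc $e=(i,j)$ of $H'$ leaving layer $l$, put

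$$
\rho_e=x_e+x_{(j,[l+1])}-x_{(i,[l])}-x_{([l],[l+1])}.
$$

For a filler user with weight $w$, the route through $e$ costs $\rho_e+\sigma\lambda_e(w)$ more than the direct route. Both routes are used. Hence there is a weight $w_e\in[0,D]$, within $\delta$ of the group's interval, such that

$$
\rho_e=-\sigma\lambda_e(w_e).
$$

Along a main route the ramp terms telescope, and every spine arc appears once. Thus $\sum x_e$ and $\sum\rho_e$ differ by a constant independent of the route. Up to such a constant, a user with weight $w$ pays

$$
\sigma\sum_e\big(\lambda_e(w)-\lambda_e(w_e)\big) \tag{EC.6}
$$

on a main route.

Consider the terms for one arc $a$ of $H$, with $i,i'$ as in (EC.3). The filler users on $a^1$ are those of group $i$ with weights below $w_{a^1}$. The filler users on $a^2$ are those of group $i'$ with weights above $w_{a^2}$. Since $f^0_{a^1}=f^0_{a^2}=12D_0$, relation (EC.5) gives

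$$
w_{a^1}=\omega_i-y_a+O(\zeta+\delta),\qquad
w_{a^2}=\omega_{i'}+y_a+O(\zeta+\delta),
$$

with absolute implied constants. The weight $w$ cancels between the terms for $a^1$ and $a^2$ in (EC.6). By (EC.3), these terms sum to

$$
g_a(w_{a^2}-w_{a^1})=C+\alpha_a+2g_ay_a+O\big(g_a(\zeta+\delta)\big).
$$

Choose $\delta$ and $\sigma$ small enough for the preceding steps, and so that this last error is at most $1/(50\ell)$ for every $a$. We also have $|2g_ay_a-\beta_ay_a|\le1/(50\ell)$. By (EC.4), the term for $a^0$ has absolute value at most $2/(50\ell)$.

Therefore, after subtracting a constant independent of the route and dividing by $\sigma$, the cost of each main route $r$ is within $1/10$ of $\sum_{a\in r}\tau_a(y_a)$, for every weight.

Every main user takes a cheapest main route in the pool, and the main mass is within $2\delta$ of $D_0$. Hence $y$ is nearly balanced in $H$. By Lemma 2, path $k+1$ of $\mathcal L_n$ is the unique cheapest main route for every weight. By Step 4, it is generated, and no other new path is generated.

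This completes the induction. It also shows that the current assignment is not an equilibrium, so $\Delta_{k+1}>0$ for all $k<N=3^{n+1}-3$.

**Step 8: Normalization.** Make an affine change of the weight variable from $[0,D]$ to $[\underline w,\overline w]$. Each arc cost is still its flow plus an affine function of the weight.

Number the nodes $1,2,\ldots$ in topological order. For a sufficiently large $K$, add $K(j-i)$ to both the time constant and the toll of each arc $(i,j)$. All constants and tolls become nonnegative. For each weight, all OD path costs change by the same amount, so the run of the algorithm is unaffected.

The data of $H$ have $O(n\log n)$ bits each. The interval endpoints are sums of $O(n)$ rationals of polynomial length. The parameters $\varepsilon,\delta,\sigma,M,K$ can each be chosen with polynomial length from the bounds above. Thus the instance has total length polynomial in $n$. ∎
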